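\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\BR}{\mathrm{BR}_T}

\title{Adaptive Allocation under Changing Constraints:\\ A Sharp Regret Bound for Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision-maker selects up to $M$ out of $J$ options in each of $T$ periods and learns from their outcomes. For a fixed set of feasible allocations, Kasy and Teytelboym (2020) bound the expected regret of Thompson sampling by $\sqrt{JMT[\log(J/M)+1]/2}$, for every prior. We allow the feasible set to change arbitrarily, including in response to past allocations and outcomes, and we allow options to share parameters. In our bound, $J$ is replaced by the number of distinct parameters, and the logarithm measures only how far the constraints can respond to the data. A matching lower bound holds for all policies. In particular, with $J$ parameters and unrestricted changes, the best possible guarantee is $(1+o(1))\sqrt{2JMT\log(J/M)}$ for large $J/M$ and long horizons, and Thompson sampling attains it. This also determines the minimax regret of Bernoulli sleeping bandits and semi-bandits with adaptive availability, including the leading constant.
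\end{abstract}

\section{Introduction}

An agency that allocates scarce resources rarely faces the same problem twice. Different participants arrive each month, and the places on offer depend on what was handed out before. Refugee resettlement is a case in point. In the simulation design of \citet{KT}, each month brings new families, and both unused capacity and unplaced families pass to the next month. The constraints therefore depend on the agency's earlier decisions, and through them on the noise in earlier outcomes.

\citet{KT} propose Thompson sampling for such problems. They consider a combinatorial semi-bandit in which $M$ out of $J$ options are selected in each of $T$ periods. Their Theorem~1 states that, for any prior, expected regret is at most
\begin{equation}
\sqrt{\tfrac12 JMT\left[\log(J/M)+1\right]}.\label{eq:KT}
\end{equation}
The theorem requires the same feasible set in every period. It also counts each possible match as a separate option, so that $J$ grows with the number of participants even when there are few parameters to learn.

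Our main result removes both limitations. Suppose that the options fall into $D$ types, where options of a type have a common mean and independent outcomes, and that an allocation uses at most $B$ options of each type. For any prior and any process generating the feasible sets, the expected regret of Thompson sampling is at most
\begin{equation}
\sqrt{2DMT}\left[\sqrt{\log(K/M)+1}+2\right]+2D(B-1).\label{eq:ours}
\end{equation}
The number $K$ measures how far the optimal allocation can be moved by past data. We can always take $K=J$. We can take $K=M$ whenever the constraints do not respond to the data, however much they vary over time.

The bound is sharp in two senses. First, its order is optimal jointly in $D,B,M,K$ and $T$, under mild conditions on their range. Second, as $K/M$ grows, no policy can improve on its leading term $\sqrt{2DMT\log(K/M)}$, even by a constant factor. For $D=K=J$ this term is asymptotically twice \eqref{eq:KT}. The logarithm in \eqref{eq:KT} can thus be dropped under exogenous constraints, but it is unavoidable under endogenous ones. We show that simple quotas are enough to force it.

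Problems with changing action sets are known as sleeping bandits \citep{KNS}. For sleeping semi-bandits with adaptive availability, the best earlier bounds that we know of are $O(\sqrt{JMT\log T})$ from above and $\Omega(\sqrt{JMT})$ from below; see \citet{HHP}. Our results improve both and close the gap between them.

Section~\ref{sec:setup} sets out the model and two examples. Section~\ref{sec:guarantee} states the results, explains the arguments, and compares them with earlier work. Section~\ref{sec:impl} comments on implementation. Appendix~\ref{sec:review} collects the standard facts that we use, and Appendix~\ref{sec:proofs} contains the proofs.

\section{Setup}\label{sec:setup}

\paragraph{Options, types, and actions}
Each option $j\in\{1,\dots,J\}$ has a known type $d(j)\in\{1,\dots,D\}$. An action is a vector $a\in\{0,1\}^J$, and $x_d(a)=\sum_{j:d(j)=d}a_j$ counts the options of type $d$ that it selects. All actions satisfy
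\[
\|a\|_1\le M,\qquad x_d(a)\le B\quad\text{for all }d.
\]
Without loss of generality, $1\le B\le M\le\min(J,DB)$. Giving every option its own type yields $D=J$ and $B=1$.

\paragraph{Potential outcomes}
Before the first period, an unobserved state $W$ is drawn from an arbitrary prior. The state determines the vector $\Theta\in[0,1]^D$ of type means. It may also contain other exogenous variables, such as the entire sequence of future arrivals. Given $W$, the potential outcome vectors $Y_1,\dots,Y_T\in[0,1]^J$ are independent, and
\[
\E[Y_{jt}\mid W]=\Theta_{d(j)}.
\]
Components of $Y_t$ that have the same type are mutually independent given $W$. Dependence across types is unrestricted. In particular, nothing is assumed about dependence within a period when every option has its own type.

\paragraph{Feasibility, timing, and observability}
At the start of period $t$ the decision-maker sees a nonempty set $\cA_t$ of feasible actions. This set can be any measurable function of $W$ and of $(A_s,Y_s)_{s<t}$. She then chooses $A_t\in\cA_t$ and observes $Y_{jt}$ for the options with $A_{jt}=1$. Her choice may depend on an independent randomization device and on the information $\cF_t$, which consists of $\cA_1,\dots,\cA_t$, her past actions, and the outcomes observed so far. We write $\E_t$ and $\Prob_t$ for conditioning on $\cF_t$.

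\paragraph{Objective and policy}
The expected reward of an action is $R(a)=\sum_d x_d(a)\Theta_d$. Let $A_t^*\in\argmax_{a\in\cA_t}R(a)$, with ties broken by a fixed rule. The expected regret of a policy is
\[
\BR=\E\left[\sum_{t=1}^T\bigl(R(A_t^*)-R(A_t)\bigr)\right].
\]
As is usual for sleeping bandits, each action is compared with the best action available when it was taken. Regret therefore measures the cost of not knowing $\Theta$ given the constraints that actually arose. It does not measure the gains from managing those constraints over time.

Thompson sampling chooses $A_t$ so that
\begin{equation}
\Prob_t(A_t=a)=\Prob_t(A_t^*=a)\qquad\text{for all }a\in\cA_t.\label{eq:TS}
\end{equation}

\paragraph{The reach of the constraints}
Let $K\ge M$. We say that the constraints have \emph{reach} at most $K$ if there are random variables $U_{dt}$, each a function of $W$ alone, such that
\begin{equation}
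x_d(A_t^*)\le U_{dt}\ \text{ almost surely},\qquad
\frac1T\sum_{t=1}^T\sum_{d=1}^D\E[U_{dt}]\le K.\label{eq:reach}
\end{equation}
Someone who knows the state could thus prepare in advance a shortlist for each period, of average length $K$, that is sure to cover the optimal allocation. There are three leading cases.
\begin{itemize}
\item If $\cA_t$ is a function of $W$ alone, we call the constraints \emph{exogenous}. Then $U_{dt}=x_d(A_t^*)$ gives $K=M$.
\item If past data select $\cA_t$ from a list of $S$ sets determined by $W$ and $t$, then $K=SM$ works. Take $U_{dt}$ to be the sum of $x_d$ over the $S$ optimal actions.
\item With no restriction at all, $K=\min(J,DB)$ works. Take $U_{dt}$ to be the smaller of $B$ and the number of options of type $d$.
\end{itemize}
The model of \citet{KT} is the case in which $D=J$, $B=1$, and $\cA_t=\cA$ is a fixed set of actions of size $M$, so that $K=M$.

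\subsection{Examples}

Both examples are adapted from \citet{KT}.

\begin{ex}[Refugee resettlement]
An option matches a family to a community. With 8 categories of families and 17 communities there are $D=136$ types, however many families arrive. The set $\cA_t$ encodes who is waiting in month $t$, family sizes, and the capacity that remains. Carry-over between months makes this set endogenous, so \eqref{eq:KT} does not apply. Our bound applies with $\log(K/M)\le\log136$.
\end{ex}

\begin{ex}[Classroom composition]
In each period, $n$ students are divided into $M=n/s$ classes of size $s$. Classes have independent outcomes, with a mean that depends on the number of girls. There are $J=\binom ns$ options but only $D=s+1$ types. The bound \eqref{eq:KT} grows at least as fast as $\binom ns^{1/2}$. Our bound is $3\sqrt{2(s+1)MT}+2(s+1)(M-1)$, and it allows any exogenous sequence of cohorts.
\end{ex}

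\section{Performance guarantee}\label{sec:guarantee}

We begin with the upper bound.

\begin{theo}\label{theo:upper}
In the model of Section~\ref{sec:setup}, suppose that the constraints have reach at most $K$. Then, for every prior and every $T$, Thompson sampling satisfies
\[
\BR\le\sqrt{2DMT}\left[\sqrt{\log(K/M)+1}+2\right]+2D(B-1).
\]
\end{theo}

The leading term cannot be improved.

\begin{theo}\label{theo:lower}
Let $M\le K\le J=DB$, where $M$ and $K$ are multiples of $B$. Let $0<\eta\le1/10$, and suppose that
\[
\log(K/M)\ge\eta^{-2},\qquad MT/D\ge12\,\eta^{-3}\log(K/M).
\]
Then there is an instance, with independent Bernoulli outcomes and constraints of reach at most $K$, in which every policy has
\[
\BR\ge(1-9\eta)\sqrt{2DMT\log(K/M)}.
\]
In this instance $\cA_t$ consists of all $M$-element subsets of a set of available options. Availability depends only on past observations and on randomness that is independent of $\Theta$.
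\end{theo}

\begin{cor}\label{cor:minimax}
\textup{(a)} There is a universal constant $c$ with the following property. Let $M,K,J$ be as in the first sentence of Theorem~\ref{theo:lower}, with $J\ge2M$ and $MT/D\ge c\,[B+\log(K/M)]$. Then the worst-case expected regret over instances of reach at most $K$ is within universal constant factors of
\[
\sqrt{DMT\,[\log(K/M)+1]}+DB,
\]
both for Thompson sampling and for the Bayes-optimal policy.

\textup{(b)} Let $D=J$ and $B=1$, with independent Bernoulli outcomes. Consider the frequentist minimax regret over all mean vectors and all rules that choose $\cA_t$ from the observed history. If $J/M\to\infty$ and $MT/(J\log(J/M))\to\infty$, this minimax regret equals
\[
(1+o(1))\sqrt{2JMT\log(J/M)}.
\]
\end{cor}

\paragraph{Discussion of Theorems \ref{theo:upper} and \ref{theo:lower}}
Like \eqref{eq:KT}, Theorem~\ref{theo:upper} holds in finite samples and for priors with arbitrary dependence. Since we can always take $K\le DM$, it gives a guarantee in which the number of options does not appear. The policy does not need to know $K$ or $T$.

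The two theorems agree beyond the leading constant. Take $B=1$ and $L=\log(K/M)\ge100$, and set $\eta=L^{-1/2}$. If $MT/D\ge12L^{5/2}$, the worst-case regrets of Thompson sampling and of the Bayes-optimal policy both lie between
\[
\sqrt{2DMT}\,(\sqrt L-9)\qquad\text{and}\qquad\sqrt{2DMT}\,(\sqrt L+3).
\]
When $K/M$ stays bounded, we determine the order of regret but not its exact constant.

The availability rule in Theorem~\ref{theo:lower} is designed to be difficult. The logarithm also arises, however, when options simply run out. In that case \eqref{eq:KT} becomes, asymptotically, a lower bound for all policies.

\begin{prop}[Quotas]\label{prop:quota}
Let $D=J$ and $B=1$. Let $\cA_t$ consist of all $M$-element sets of options that have so far been selected fewer than $Q$ times. Fix $\varepsilon>0$. If $J/M$ and $MT/(J\log(J/M))$ are large enough, there are a quota $Q$ and a product prior under which every policy has
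\[
\BR\ge(1-\varepsilon)\sqrt{\tfrac12JMT\log(J/M)}.
\]
\end{prop}

For a fixed feasible set and $D=J$, Theorem~\ref{theo:upper} gives $3\sqrt{2JMT}$. This has a better order than \eqref{eq:KT}, but it is numerically larger for moderate $J/M$. For completeness, we add a bound for this special case that is smaller than \eqref{eq:KT} for all $J,M,T$.

\begin{prop}[Fixed constraints]\label{prop:fixed}
If $\cA_t=\cA$ is a fixed set of actions of size $M$, Thompson sampling satisfies $\BR\le\sqrt{M(J-M)T}$.
\end{prop}

The comparison holds because $1-M/J<1$ and $1-M/J\le\log(J/M)$.

\paragraph{Intuition for the proofs}
Under Thompson sampling, the chosen and the optimal action have the same expected value when both are evaluated at the sample means. Regret can therefore come only from overestimating the chosen options or from underestimating the optimal ones. Overestimation is cheap, because choosing an option produces the data that correct the error (Lemma~\ref{lem:over}).

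Underestimation is where the constraints matter (Lemma~\ref{lem:under}). Fix an error size $x$ and a sample size $n$. By probability matching, a type with fewer than $n$ observations appears in the optimal action at most $n+B$ times in expectation. After $n$ observations, the chance that it is ever underestimated by more than $x$ is at most $e^{-2nx^2}$. Endogenous constraints can single out the types for which this rare error occurs, but only among those on the shortlist. The expected number of such errors is thus at most $D(n+B)+KTe^{-2nx^2}$. Choosing $n$ separately for each $x$ gives the sharp constant.

For the lower bound, we offer only types that have roughly the same posterior mean and that have not been sampled much more than average. All feasible actions then look alike. Their true values differ, since each type has a posterior standard deviation of at least about $\frac12\sqrt{D/(Mt)}$. The best options on offer lie about $\sqrt{2\log(K/M)}$ standard deviations above the common mean. Summing this gap over $M$ options and $T$ periods gives $\sqrt{2DMT\log(K/M)}$.

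\paragraph{Relationship to the literature}
The proof of \eqref{eq:KT} follows \citet{RVR16} and \citet{BS} in tracking the entropy of a single optimal action. That entropy no longer telescopes when the optimal action changes. We start instead from the regret decomposition of \citet{RVR14}, which allows changing action sets and leads to bounds with a factor $\sqrt{\log T}$. \citet{BL} removed this factor for ordinary bandits by integrating tail bounds in the style of \citet{AB}, and our Lemmas~\ref{lem:under} and~\ref{lem:over} build on their approach. What we add is the reach, and the counting argument that gives the exact leading constant. The view of data-dependent selection as a source of bias is related to \citet{RZ}.

For a fixed feasible set, the rate $\sqrt{JMT}$ is not new. \citet{ABL} obtain it for mirror descent, and \citet{ZL} show how such guarantees carry over to Thompson sampling. Proposition~\ref{prop:fixed} only refines the constant. It uses a square-root potential, an idea that \citet{LS} used to prove the bound $\sqrt{2JT}$ for $M=1$. These results do not cover changing constraints, and Theorem~\ref{theo:lower} shows that they cannot be extended to endogenous ones.

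\citet{HHP} study Gaussian versions of Thompson sampling for sleeping semi-bandits. Their guarantees are frequentist and contain logarithms of the horizon. Theorem~\ref{theo:upper} is Bayesian, and the frequentist upper bound in Corollary~\ref{cor:minimax}(b) is an existence statement obtained by duality. Shared types are a special case of linear models for semi-bandits, for which \citet{WKA} and \citet{Tak} give bounds with additional logarithmic factors. Finally, \citet{LWZ} show that changing action sets force extra logarithms in linear bandits. Their construction relies on feature vectors, whereas ours needs only independent options that are sometimes unavailable.

\section{Implementation of Thompson sampling}\label{sec:impl}

To implement \eqref{eq:TS}, draw a parameter vector from the posterior and solve the current allocation problem at that vector. Suppose that the feasible sets depend only on observed data and on arrivals that are independent of the parameters. Then they drop out of the likelihood, and no model of the constraints is needed. If instead the feasible sets carry information about $\Theta$, the posterior has to condition on them.

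The proof of Theorem~\ref{theo:upper} never uses the optimality of $A_t^*$. If the allocation problem is solved by a deterministic heuristic, the theorem therefore still holds, with $A_t^*$ replaced throughout by the output of that heuristic at the true $\Theta$.

\appendix
\numberwithin{equation}{section}

\section{A brief review of the tools used}\label{sec:review}

\begin{itemize}
\item \textbf{Hoeffding's lemma.} If $Y\in[0,1]$ has mean $\theta$, then $\E[e^{\lambda(Y-\theta)}]\le e^{\lambda^2/8}$ for all real $\lambda$.
\item \textbf{Ville's inequality.} A nonnegative supermartingale that starts at $1$ ever reaches the level $v>0$ with probability at most $1/v$.
\item \textbf{Kolmogorov's inequality.} For partial sums $S_k$ of independent centered variables, $\Prob(\max_{k\le n}|S_k|\ge v)\le\mathrm{Var}(S_n)/v^2$.
\item \textbf{Counts.} Let $N$ be hypergeometric, or a sum of independent Bernoulli variables. Its variance is at most its mean, so Chebyshev's inequality gives
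\begin{equation}
\Prob\bigl(N<\tfrac12\E[N]\bigr)\le4/\E[N].\label{eq:count}
\end{equation}
\item \textbf{Stirling's formula.} For $x>0$, $\Gamma(x)=\sqrt{2\pi}\,x^{x-1/2}e^{-x+r(x)}$ with $0<r(x)<1/(12x)$.
\item \textbf{Bernoulli divergence.} For $\mu,u\in(0,1)$,
\begin{equation}
\mathrm{kl}(\mu,u)=\mu\log\frac\mu u+(1-\mu)\log\frac{1-\mu}{1-u}=\int_\mu^u\frac{v-\mu}{v(1-v)}\,dv.\label{eq:kl}
\end{equation}
\item \textbf{The bandit lower bound} \citep[proof of Theorem 5.1]{ACFS}. There is a universal $c_0>0$ such that, for $n\ge2$ Bernoulli arms and $H\ge n$ pulls, some prior forces expected regret at least $c_0\sqrt{nH}$ on every policy.
\item \textbf{The minimax theorem.} Consider a zero-sum game with bounded payoffs in which the minimizer has finitely many pure strategies. Her minimax value over mixed strategies equals the supremum, over finitely supported mixtures of the opponent, of her best-response payoff.
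\end{itemize}

\section{Proofs}\label{sec:proofs}

The following notation is used throughout.
\begin{align*}
X_{dt}&=x_d(A_t),\quad X^*_{dt}=x_d(A_t^*)&&\text{Chosen and optimal counts}\\
N_{dt}&=\textstyle\sum_{s<t}X_{ds}&&\text{Observations of type $d$ before $t$}\\
\hat\Theta_{dt}&=N_{dt}^{-1}\textstyle\sum_{s<t}\sum_{j:d(j)=d}A_{js}Y_{js}&&\text{Sample mean, set to $0$ if $N_{dt}=0$}\\
Z_{dt}&=\Theta_d-\hat\Theta_{dt}\in[-1,1]&&\text{Estimation error}\\
m&=MT/D,\quad L=\log(K/M)&&\text{Sample size per type and log reach}
\end{align*}
By \eqref{eq:TS}, Thompson sampling satisfies, for every bounded $\cF_t$-measurable $G$,
\begin{equation}
\E[X^*_{dt}\,G]=\E[X_{dt}\,G].\label{eq:match}
\end{equation}

\subsection{The upper bound}

Theorem~\ref{theo:upper} rests on three lemmas.

\begin{lem}[Errors after many observations]\label{lem:max}
For every policy, every type $d$, and all real $n>0$ and $x>0$,
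\[
\Prob\bigl(N_{dt}\ge n\text{ and }Z_{dt}>x\text{ for some }t\mid W\bigr)\le e^{-2nx^2}.
\]
The same holds with $-Z_{dt}$ in place of $Z_{dt}$.
\end{lem}

\begin{proof}
Let $V_t=\exp(4xN_{dt}Z_{dt}-2x^2N_{dt})$. Then $V_1=1$ and
\[
V_{t+1}=V_t\prod_{j:\,d(j)=d,\ A_{jt}=1}\exp\bigl(4x(\Theta_d-Y_{jt})-2x^2\bigr).
\]
Given $W$, $A_1,\dots,A_t$ and $Y_1,\dots,Y_{t-1}$, the factors in the product are independent. By Hoeffding's lemma each has mean at most one. Hence $V_t$ is a supermartingale given $W$. On the event in the lemma, $V_t\ge e^{2x^2N_{dt}}\ge e^{2nx^2}$ for some $t$, and Ville's inequality applies. For $-Z_{dt}$, replace $4x$ by $-4x$.
\end{proof}

\begin{lem}[Underestimation of optimal options]\label{lem:under}
Under the assumptions of Theorem~\ref{theo:upper},
\[
\sum_{d,t}\E[X^*_{dt}Z_{dt}]\le\sqrt{2DMT}\left[\sqrt{L+1}+1\right]+D(B-1).
\]
\end{lem}

\begin{proof}
Let $\phi(x)=\sum_{d,t}\E[X^*_{dt}\one\{Z_{dt}>x\}]$. The left side is at most $\int_0^1\phi(x)\,dx$, and $\phi\le MT$. Fix $x,n>0$, and let $E_d$ be the event in Lemma~\ref{lem:max}. Then
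\begin{align}
\phi(x)&\le\sum_{d,t}\E[X^*_{dt}\one\{N_{dt}<n\}]+\sum_{d,t}\E[U_{dt}\one_{E_d}]\label{eq:u1}\\
&\le\sum_{d,t}\E[X_{dt}\one\{N_{dt}<n\}]+KTe^{-2nx^2}\label{eq:u2}\\
&\le D(n+B)+Dm\,e^{L-2nx^2}.\label{eq:u3}
\end{align}
We justify each line in turn.
\begin{itemize}
\item[\eqref{eq:u1}] Split according to whether $N_{dt}<n$, and use $X^*_{dt}\le U_{dt}$.
\item[\eqref{eq:u2}] Apply \eqref{eq:match} to the first sum. In the second, condition on $W$, which determines $U_{dt}$, and use Lemma~\ref{lem:max} and \eqref{eq:reach}.
\item[\eqref{eq:u3}] The last period that starts with fewer than $n$ observations of type $d$ ends with fewer than $n+B$. Also, $KT=Dme^L$.
\end{itemize}
Put $x_0=\sqrt{(L+1)/(2m)}$. If $x_0\ge1$, then $\int_0^1\phi\le MTx_0=\sqrt{DMT(L+1)/2}$, and the lemma follows. Suppose that $x_0<1$. For $x>x_0$, the choice $n=[L+\log(2mx^2)]/(2x^2)$ is positive and gives
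\[
\phi(x)\le D\,[B+h(x)],\qquad h(x)=\frac{L+1+\log(2mx^2)}{2x^2}.
\]
Direct integration yields $\int_y^\infty h=[L+3+\log(2my^2)]/(2y)$. In particular $\int_1^\infty h\ge1$, because $2m>1$. Therefore
\begin{align*}
\int_0^1\phi&\le MTx_0+D\int_{x_0}^\infty h+D(B-1)\\
&=D\sqrt{\frac m2}\left[2\sqrt{L+1}+\frac{2+\log(L+1)}{\sqrt{L+1}}\right]+D(B-1).
\end{align*}
To finish, use $2+\log u\le2\sqrt u$ and $D\sqrt{2m}=\sqrt{2DMT}$.
\end{proof}

\begin{lem}[Overestimation of chosen options]\label{lem:over}
For every policy,
\[
\sum_{d,t}\E[-X_{dt}Z_{dt}]\le\sqrt{2DMT}+D(B-1).
\]
\end{lem}

\begin{proof}
Fix $d$ and $x>0$. Let $H$ be the largest value of $N_{dt}$ among periods with $-Z_{dt}>x$, and let $H=0$ if there is no such period. Each such period starts with at least one observation of type $d$, since $Z_{dt}\ge0$ when $N_{dt}=0$. It ends with at most $H+B$ observations. Hence
\[
\sum_tX_{dt}\one\{-Z_{dt}>x\}\le H+B-1.
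\]
By Lemma~\ref{lem:max}, $\E[H]=\sum_{n\ge1}\Prob(H\ge n)\le\sum_{n\ge1}e^{-2nx^2}\le1/(2x^2)$. We also have $\sum_{d,t}X_{dt}\le MT$. Integrating over $x\in(0,1)$ gives
\[
\sum_{d,t}\E[-X_{dt}Z_{dt}]\le D(B-1)+\int_0^\infty\min\left(MT,\frac D{2x^2}\right)dx=D(B-1)+\sqrt{2DMT}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
Equation \eqref{eq:match} with $G=\hat\Theta_{dt}$ shows that
\[
\BR=\sum_{d,t}\E[(X^*_{dt}-X_{dt})\Theta_d]=\sum_{d,t}\E[X^*_{dt}Z_{dt}]+\sum_{d,t}\E[-X_{dt}Z_{dt}].
\]
Now add the bounds of Lemmas~\ref{lem:under} and~\ref{lem:over}.
\end{proof}

\subsection{The lower bound}

We need a lower bound on posterior tail probabilities that has the correct exponent.

\begin{lem}[Beta tails]\label{lem:beta}
Let $V\sim\mathrm{Beta}(\alpha,\beta)$ with $\alpha,\beta\ge1$, and put $\nu=\alpha+\beta$ and $\mu=\alpha/\nu$. Let $z\ge0$ and $0<\eta\le1/4$ satisfy
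\[
\left|\mu-\frac12\right|+\frac{z+1}{2\sqrt\nu}\le\frac{\sqrt\eta}2.
\]
Then
\[
\Prob\left(V\ge\mu+\frac z{2\sqrt\nu}\right)\ge\frac14\exp\left(-\frac{(z+1)^2}{2(1-\eta)}\right).
\]
\end{lem}

\begin{proof}
By Stirling's formula, the density of $V$ at $u$ is at least
\[
e^{-1/6}\sqrt{\frac{\nu\mu(1-\mu)}{2\pi}}\;\frac{e^{-\nu\,\mathrm{kl}(\mu,u)}}{u(1-u)}\ \ge\ \frac{\sqrt\nu}2\,e^{-\nu\,\mathrm{kl}(\mu,u)},
\]
where we used $\mu(1-\mu)\ge3/16$ and $u(1-u)\le1/4$. Every $v$ between $\mu$ and $\mu+(z+1)/(2\sqrt\nu)$ has $v(1-v)\ge(1-\eta)/4$. For $u$ in this range, \eqref{eq:kl} therefore gives $\nu\,\mathrm{kl}(\mu,u)\le(z+1)^2/[2(1-\eta)]$. Integrate the density from $\mu+z/(2\sqrt\nu)$ to $\mu+(z+1)/(2\sqrt\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Set
\[
\nu_0=\eta^2m,\qquad\rho=\frac1{\eta^2\sqrt m},\qquad w=\frac1{2\sqrt m},\qquad z=(1-2\eta)\sqrt{2L}-1,\qquad k=\frac KB.
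\]
The hypotheses imply $\nu_0\ge2$, $z>0$, and
\begin{equation}
k\ge e^L\ge e^{2\eta L}\ge e^{2/\eta}\ge320\,\eta^{-4}.\label{eq:big}
\end{equation}

\emph{Step 1: The instance.}
Each type has $B$ options. The $\Theta_d$ are independent with distribution $\mathrm{Beta}(\nu_0/2,\nu_0/2)$. The \emph{pools} $\mathcal C_1,\dots,\mathcal C_T$ are uniformly distributed sets of $k$ types, independent of each other and of $\Theta$. The state is $W=(\Theta,\mathcal C_1,\dots,\mathcal C_T)$. Given $W$, all outcomes are independent Bernoulli variables. We reveal $\mathcal C_t$ at the start of period $t$ and include it in $\cF_t$, which only enlarges the class of policies.

Define
\[
\nu_{dt}=\nu_0+N_{dt},\qquad\bar\Theta_{dt}=\frac{\nu_0/2+N_{dt}\hat\Theta_{dt}}{\nu_{dt}},\qquad\bar\nu_t=\nu_0+(1+\eta)\frac{M(t-1)}D.
\]
Call type $d$ \emph{eligible} in period $t$ if $\nu_{dt}\le\bar\nu_t$ and $|\bar\Theta_{dt}-\frac12|\le\rho$. Since $2\rho/w=4/\eta^2$, we can partition $[\frac12-\rho,\frac12+\rho]$ into at most $5/\eta^2$ intervals of length at most $w$. Choose the interval that contains $\bar\Theta_{dt}$ for the largest number of eligible types, taking the leftmost in case of ties. Let $\mathcal E_t$ be the set of these eligible types, and let $\mathcal V_t=\mathcal E_t\cap\mathcal C_t$.

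Call period $t$ \emph{regular} if $|\mathcal V_t|\ge\eta^3k/40$. The available options are those with a type in $\mathcal V_t$ if the period is regular, and those with a type in $\mathcal C_t$ otherwise. By \eqref{eq:big}, at least $M$ options are available in both cases. Any $M$ of them form a feasible action. The choice $U_{dt}=B\,\one\{d\in\mathcal C_t\}$ shows that the reach is at most $K$.

Fix any policy. Actions and feasible sets depend on $\Theta$ only through observed outcomes. Given $\cF_t$, the $\Theta_d$ are therefore independent Beta variables with means $\bar\Theta_{dt}$ and parameter sums $\nu_{dt}$.

\emph{Step 2: Each period is regular with probability at least $1-2\eta$.}
Since $\sum_dN_{dt}=M(t-1)$, at least $D-D/(1+\eta)\ge\eta D/2$ types have $\nu_{dt}\le\bar\nu_t$. Moreover,
\[
\E\bigl[(\bar\Theta_{dt}-\tfrac12)^2\bigr]\le\mathrm{Var}(\Theta_d)\le\frac1{4\nu_0}=\frac{\eta^2\rho^2}4.
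\]
The expected number of types with $|\bar\Theta_{dt}-\frac12|>\rho$ is thus at most $\eta^2D/4$. By Markov's inequality, their number is at most $\eta D/4$ with probability at least $1-\eta$. In that case at least $\eta D/4$ types are eligible, so $|\mathcal E_t|\ge\eta^3D/20$.

The set $\mathcal E_t$ is determined by earlier periods and is independent of $\mathcal C_t$. Given such an $\mathcal E_t$, the count $|\mathcal V_t|$ is hypergeometric with mean at least $\eta^3k/20$. By \eqref{eq:count} and \eqref{eq:big}, the period then fails to be regular with probability at most $80/(\eta^3k)\le\eta$.

\emph{Step 3: Regret in a regular period.}
Condition on $\cF_t$ in a regular period. The posterior means of the types in $\mathcal V_t$ lie in some interval $[y,y+w]$. Since $A_t$ is independent of $\Theta$ given $\cF_t$,
\begin{equation}
\E_t[R(A_t)]\le M(y+w).\label{eq:chosen}
\end{equation}
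Call $d\in\mathcal V_t$ \emph{high} if $\Theta_d\ge\bar\Theta_{dt}+z/(2\sqrt{\nu_{dt}})$. A high type has $\Theta_d\ge y+z/(2\sqrt{\bar\nu_t})$. Lemma~\ref{lem:beta} applies to every $d\in\mathcal V_t$, because
\[
\rho+\frac{z+1}{2\sqrt{\nu_0}}\le\frac{2/\eta+\sqrt{2L}}{2\eta\sqrt m}\le\frac{\sqrt{12L}}{2\eta\sqrt m}\le\frac{\sqrt\eta}2.
\]
Here we used $1/\eta\le\sqrt L$, $(2+\sqrt2)^2\le12$, and $m\ge12L/\eta^3$. Each type in $\mathcal V_t$ is therefore high with probability at least $\frac14e^{-(1-2\eta)L}$, independently of the others.

Form $M/B$ disjoint groups within $\mathcal V_t$, each consisting of one reserve type and at least
\[
\eta^3e^L/40-2\ \ge\ \eta^3e^L/80
\]
other types. By \eqref{eq:big}, the probability that a given group has no high type outside its reserve is at most
\[
\exp\bigl(-\eta^3e^{2\eta L}/320\bigr)\le e^{-1/\eta}\le\eta.
\]
From each group select a high non-reserve type if there is one, and the reserve otherwise. Taking all $B$ options of each selected type gives a feasible action. The reserve is independent of the rest of its group and has posterior mean at least $y$. Hence
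\begin{equation}
\E_t[R(A_t^*)]\ge M\left(y+\frac{(1-\eta)z}{2\sqrt{\bar\nu_t}}\right).\label{eq:best}
\end{equation}

\emph{Step 4: Summing over periods.}
We have $\bar\nu_t=m[\eta^2+(1+\eta)(t-1)/T]$, so
\[
\sum_{t=1}^T\frac1{2\sqrt{\bar\nu_t}}\ge\frac T{\sqrt m}\int_0^1\frac{du}{2\sqrt{\eta^2+(1+\eta)u}}\ge\frac T{\sqrt m}\cdot\frac{1-\eta}{1+\eta}\ge(1-2\eta)\frac T{\sqrt m}.
\]
It follows that
\begin{align}
\BR&\ge M\sum_{t=1}^T\left[\frac{(1-2\eta)(1-\eta)z}{2\sqrt{\bar\nu_t}}-w\right]\label{eq:l1}\\
&\ge\sqrt{DMT}\left[(1-5\eta)z-\tfrac12\right]\label{eq:l2}\\
&\ge\sqrt{DMT}\left[(1-7\eta)\sqrt{2L}-\tfrac32\right]\ \ge\ (1-9\eta)\sqrt{2DMTL}.\label{eq:l3}
\end{align}
The three lines are justified as follows.
\begin{itemize}
\item[\eqref{eq:l1}] Combine Step 2 with \eqref{eq:chosen} and \eqref{eq:best}. Regret is nonnegative in periods that are not regular.
\item[\eqref{eq:l2}] Use the preceding display and $MT/\sqrt m=\sqrt{DMT}$.
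\item[\eqref{eq:l3}] Substitute the value of $z$, and then use $\eta\sqrt L\ge1$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
(a) Theorem~\ref{theo:upper} gives the upper bound. For the lower bound it suffices to match each of the two terms separately. If $L\ge400$ and $c$ is large enough, Theorem~\ref{theo:lower} with $\eta=1/20$ matches the first term.

For the remaining claims, let $n=\lfloor DB/M\rfloor\ge2$. With $c\ge1$ we have $T\ge n$. Give each type $B$ options, and form $M/B$ disjoint groups of $n$ types. Use the fixed feasible set whose actions take all $B$ options of one type from each group. Its reach is $M\le K$. Give the groups independent priors and independent Bernoulli outcomes, so that for each group the data from the others are merely a randomization device.

Within a group, any policy is a policy for an $n$-armed bandit with $BT$ pulls. By the bandit lower bound, some prior forces
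\[
\BR\ge(M/B)\,c_0\sqrt{nBT}\ge c_0\sqrt{DMT/2}.
\]
This matches the first term when $L<400$. For the second term, let one uniformly chosen type in each group have mean $1$, and let all others have mean $0$. On average at least $(n-1)/2$ periods pass before that type is first selected. Thus $\BR\ge M(n-1)/2\ge M(n+1)/6\ge DB/6$.

(b) The lower bound is Theorem~\ref{theo:lower} with $K=J$ and $\eta$ arbitrarily small. For the upper bound, note that with binary outcomes there are finitely many deterministic policies. A finitely supported prior over pairs of a mean vector and a rule for $\cA_t$ is an instance of our model, with $W$ containing that pair. Its reach is at most $J$, so Theorem~\ref{theo:upper} bounds its Bayes-optimal regret by $\sqrt{2JMT}\,[\sqrt{\log(J/M)+1}+2]$. By the minimax theorem, the same bound holds for the minimax regret.
\end{proof}

\subsection{Quotas and fixed constraints}

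\begin{proof}[Proof of Proposition~\ref{prop:quota}]
Here $L=\log(J/M)$ and $m=MT/J$. Fix $0<\eta<1/10$. All limits are taken as $L\to\infty$ and $m/L\to\infty$, and they are uniform over policies. Let
\[
Q=\lfloor m/\eta\rfloor,\qquad\Delta=\sqrt{(1-4\eta)L/(2m)}\to0.
\]
Eventually $Q\ge5m$, so at most $J/5$ options are ever exhausted and $\cA_t$ is nonempty. Independently across options, let $\Theta_j=\frac12+\Delta$ with probability $\eta^2$, in which case we call $j$ \emph{good}, and let $\Theta_j=\frac12$ otherwise. Outcomes are independent Bernoulli variables. We may generate the successive observations of each option from an i.i.d.\ sequence drawn in advance.

Let $\Lambda_{jn}$ be the log-likelihood ratio in favor of $j$ being good, computed from the first $n$ terms of its sequence. Given either value of $\Theta_j$, the increments have variance $O(\Delta^2)$ and mean at least $\frac12\log(1-4\Delta^2)=-2\Delta^2(1+o(1))$. For $n\le(1+\eta)m$, the conditional mean of $\Lambda_{jn}$ is therefore eventually at least $-(1-2\eta)L$. Kolmogorov's inequality gives
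\[
\Prob\left(\min_{n\le(1+\eta)m}\Lambda_{jn}<-(1-\eta)L\right)\le\frac{O(m\Delta^2)}{\eta^2L^2}=o(1).
\]
By Markov's inequality, with probability $1-o(1)$ this event occurs for at most $\eta J/4$ options.

After period $T$, at least $\eta J/2$ options have been selected at most $(1+\eta)m<Q$ times. With probability $1-o(1)$, there are thus at least $\eta J/4$ unexhausted options whose posterior probability of being good is at least $\frac12\eta^2e^{-(1-\eta)L}$. The options are independent under the posterior, and the posterior expected number of good unexhausted options is then at least $\eta^3Me^{\eta L}/8$. By \eqref{eq:count}, with probability $1-o(1)$ at least $M$ good options are never exhausted. Hence
\[
\sum_t\E[R(A_t^*)]\ge MT/2+(1-o(1))\Delta MT.
\]
On the other hand, each good option is used at most $Q$ times, so
\[
\sum_t\E[R(A_t)]\le MT/2+\Delta Q\eta^2J\le MT/2+\eta\Delta MT.
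\]
Since $\Delta MT=\sqrt{(1-4\eta)JMTL/2}$, the claim follows for small enough $\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Write $A^*$ for the optimal action, and let $p_{jt}=\Prob_t(A_j^*=1)$ and $f(p)=\sqrt{p(1-p)}$. The conditional expected regret in period $t$ is $\sum_jr_{jt}$, where $r_{jt}=\E_t[(A_j^*-p_{jt})Y_{jt}]$. Fix $j$ and $t$, and abbreviate
\[
p=p_{jt},\qquad P'=\Prob_t(A_j^*=1\mid Y_{jt}),\qquad g=\E_t[f(P')]\le f(p).
\]
Then $r_{jt}=\E_t[(P'-p)(Y_{jt}-\frac12)]$, so $|r_{jt}|\le\frac12\E_t|P'-p|$. The difference $P'-p$ is the product of the two quantities $\sqrt{P'(1-p)}\pm\sqrt{p(1-P')}$, whose second moments are $2f(p)[f(p)\pm g]$. The Cauchy--Schwarz inequality gives
\[
r_{jt}^2\le f(p)^2\,[f(p)^2-g^2]\le p\,[f(p)^2-g^2].
\]
Given $\cF_t$, option $j$ is selected with probability $p$, independently of $(A^*,Y_t)$. The conditional mean of $p_{j,t+1}$ given $\cF_t$, $A_{jt}$ and $A_{jt}Y_{jt}$ is therefore $A_{jt}P'+(1-A_{jt})p$. By concavity of $f$ and convexity of the square,
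\[
\bigl(\E_t[f(p_{j,t+1})]\bigr)^2\le\bigl[(1-p)f(p)+pg\bigr]^2\le(1-p)f(p)^2+pg^2\le f(p)^2-r_{jt}^2.
\]
A second use of Cauchy--Schwarz yields
\[
r_{jt}+\sqrt{T-t}\;\E_t[f(p_{j,t+1})]\le\sqrt{T-t+1}\;f(p_{jt}).
\]
Take expectations and sum over $t$ and $j$. Since $\sum_jp_{j1}=M$ and $f$ is concave,
\[
\BR\le\sqrt T\sum_jf(p_{j1})\le\sqrt T\,Jf(M/J)=\sqrt{M(J-M)T}.\qedhere
\]
\end{proof}

\end{document}
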